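# A SHORT PROOF OF STRONG CONVERGENCE FOR A RELAXED INERTIAL THREE-OPERATOR SPLITTING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the strong convergence theorem of Guo and Wang for minimizing the sum of three convex functions, one of them smooth, in a real Hilbert space. Their conditions on the parameters are unchanged. We assume that the associated subdifferential inclusion has a solution, which their proof uses and their conclusion implies. The proof shows that every ball around the prospective limit is eventually invariant under the unperturbed iteration maps. The distance from the iterates to such a ball then satisfies a linear recursion. No preliminary bound on the iterates, estimate of their residuals, or subsequence of them is needed. The perturbed and product-space algorithms are covered by the same argument.

**Keywords.** Convex minimization; Invariant ball; Three-operator splitting; Viscosity approximation.

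## 1. INTRODUCTION

Let $H$ be a real Hilbert space. We study the problem

$$\min_{x\in H}\ f(x)+g_1(x)+g_2(x), \tag{1.1}$$

where $g_1,g_2$ are proper, lower semicontinuous and convex, and $f:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, $L>0$. Davis and Yin [1] introduced the operator

$$T_\gamma=I-\mathrm{prox}_{\gamma g_2}+\mathrm{prox}_{\gamma g_1}\circ\big(2\,\mathrm{prox}_{\gamma g_2}-I-\gamma\nabla f\circ\mathrm{prox}_{\gamma g_2}\big) \tag{1.2}$$

and obtained a weakly convergent method from its relaxed iterates. Cui et al. [2] added an inertial step.

Strong convergence can be enforced by an anchor, following Halpern [3], or by a contraction $h$, following Moudafi [4]. Guo and Wang [5] combined the second device with inertia, over-relaxation, variable step sizes and a scaled gradient. Their main result, [5, Theorem 3.1], is the strong convergence of this algorithm. With a constant step size and without inertia or scaling, the algorithm is

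$$z_{n+1}=\lambda_nh(z_n)+t_nz_n+\alpha_nT_\gamma z_n,\qquad \lambda_n+t_n+\alpha_n=1. \tag{1.3}$$

Anchored schemes of this form were analyzed for a fixed averaged operator by Chidume and Chidume [6] and by Suzuki [7]. Wang and Cui [8] treated resolvents with variable weights, and Cui and Ceng [9] allowed over-relaxation.

The shortest earlier proofs known to us work along the iterates. They establish boundedness, derive a recursion for the squared error containing a negative residual term, select a subsequence on which the residual vanishes, and apply Xu's lemma on real sequences [10]. The subsequence comes either from Maingé's two-case argument [11], as in [12], or from attaining an upper limit, as in [5]. Perturbations must be carried through the squared estimates or removed by comparison with a second sequence.

We replace these steps by three observations about an arbitrary closed ball $B$ centered at the prospective limit.

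1. For some $\mu>0$, the single map $\mu h+(1-\mu)T_\gamma$ sends $B$ into $B$.
2. For large $n$, the map in (1.3) is a convex combination of that map and a nonexpansive relaxation of $T_\gamma$. Hence it also sends $B$ into $B$.
3. The iteration maps are contractions, so each step shrinks the distance to $B$, up to a summable error.

The first observation uses weak compactness once and involves neither the iterates nor the parameter sequences. The perturbations enter only in the third, through the triangle inequality. No lemma of [5] and no convergence theorem for anchored iterations is assumed.

Throughout, we suppose that

$$0\in\nabla f(x)+\partial g_1(x)+\partial g_2(x)\quad\text{for some }x\in H. \tag{1.4}$$

This is equivalent to $\mathrm{Fix}\,T_\gamma\ne\emptyset$. In [5], the existence of a fixed point is inferred from the existence of a minimizer, which is not valid without a qualification condition. Since the theorem asserts convergence to a fixed point, making (1.4) explicit excludes no case in which its conclusion holds.

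Section 2 proves the two properties of $T_\gamma$ that we need. Section 3 contains the main theorem and its perturbed version. Section 4 treats finitely many functions, and Section 5 shows by an example that (1.4) cannot be dropped.

## 2. PRELIMINARIES

We write $\Gamma_0(H)$ for the proper, lower semicontinuous, convex functions on $H$. The arrows $\to$ and $\rightharpoonup$ denote strong and weak convergence. For a nonempty closed convex set $C$, the metric projection is $P_C$ and the indicator function is $\chi_C$.

Besides Banach's contraction principle and the weak sequential compactness of closed balls, we use the following textbook facts.

**Lemma 2.1.** [13]

(i) *For $g\in\Gamma_0(H)$ and $s>0$, the operator $\partial g$ is monotone, $\mathrm{prox}_{sg}$ is nonexpansive, and $y=\mathrm{prox}_{sg}z$ if and only if $z\in y+s\,\partial g(y)$.*

(ii) *(Baillon–Haddad) For all $y,y'\in H$,*
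$$\langle\nabla f(y)-\nabla f(y'),y-y'\rangle\ge \tfrac1L\|\nabla f(y)-\nabla f(y')\|^2.$$

(iii) *The fixed point set of a nonexpansive map $H\to H$ is closed and convex.*

(iv) *$P_C$ is nonexpansive, and $\langle u-P_Cu,w-P_Cu\rangle\le0$ for all $u\in H$ and $w\in C$.*

For $s>0$, put $G_s=I-T_s$. Thus $G_sz=y-x$, where

$$y=\mathrm{prox}_{sg_2}z,\qquad x=\mathrm{prox}_{sg_1}\big(2y-z-s\nabla f(y)\big).$$

By Lemma 2.1(i), these two equations hold exactly when there are $a\in\partial g_2(y)$ and $b\in\partial g_1(x)$ with

$$z=y+sa,\qquad y-x=s\big(a+b+\nabla f(y)\big). \tag{2.1}$$

If $z\in\mathrm{Fix}\,T_s$, then $x=y$ and $a+b+\nabla f(y)=0$. So $y$ satisfies the inclusion in (1.4) and therefore solves (1.1). Conversely, if $a+b+\nabla f(y)=0$ with $a\in\partial g_2(y)$ and $b\in\partial g_1(y)$, then $y+sa\in\mathrm{Fix}\,T_s$. Hence (1.4) is equivalent to $\mathrm{Fix}\,T_s\ne\emptyset$.

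The next lemma is the averagedness property of Davis and Yin [1]; see also [14]. We include its proof.

**Lemma 2.2.** *Let $0<s<2/L$ and $k_s=(4-sL)/2>1$. For $z,z'\in H$ and $d=G_sz-G_sz'$,*

$$k_s\|d\|^2\le2\langle d,z-z'\rangle. \tag{2.2}$$

*Consequently $G_s$ is $2$-Lipschitz and, for $r\ge0$,*

$$\|(I-rG_s)z-(I-rG_s)z'\|^2\le\|z-z'\|^2-r(k_s-r)\|d\|^2. \tag{2.3}$$

*In particular, $I-rG_s$ is nonexpansive for $0\le r\le k_s$.*

*Proof.* Let $\Delta$ denote the difference of a quantity in (2.1) at $z$ and at $z'$, and put $c=\nabla f(y)-\nabla f(y')$. Then $\Delta z=\Delta y+s\Delta a$ and $d=\Delta y-\Delta x=s(\Delta a+\Delta b+c)$. By Lemma 2.1(i) and (ii),

$$\begin{aligned}
\langle d,\Delta z\rangle&=\|d\|^2+s\langle\Delta a,\Delta y\rangle+s\langle\Delta b,\Delta x\rangle+s\langle c,\Delta y-d\rangle\\
&\ge\|d\|^2+s\Big(\frac{\|c\|^2}{L}-\langle c,d\rangle\Big)\ge\Big(1-\frac{sL}{4}\Big)\|d\|^2.
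\end{aligned}$$

This is (2.2). The Cauchy–Schwarz inequality gives the Lipschitz bound, and expanding $\|\Delta z-rd\|^2$ gives (2.3). □

**Lemma 2.3.** *For $s,\gamma\in(0,2/L)$ and $z\in H$,*

$$\|G_sz-G_\gamma z\|\le\frac{|s-\gamma|}{\gamma}\Big(\|G_\gamma z\|+2\|z-\mathrm{prox}_{\gamma g_2}z\|\Big).$$

*Proof.* Take $x,y,a,b$ from (2.1) with step size $\gamma$, and put $z'=y+sa$. (The map $z\mapsto z'$ is the fixed-point relocator used in [15].) Then $y=\mathrm{prox}_{sg_2}z'$ and $x=\mathrm{prox}_{sg_1}(x+sb)$, so

$$\begin{aligned}
\|G_sz'-G_\gamma z\|&=\big\|\mathrm{prox}_{sg_1}\big(y-sa-s\nabla f(y)\big)-\mathrm{prox}_{sg_1}(x+sb)\big\|\\
&\le\big\|y-x-s\big(a+b+\nabla f(y)\big)\big\|=\frac{|s-\gamma|}{\gamma}\|G_\gamma z\|.
\end{aligned}$$

Also $\|G_sz-G_sz'\|\le2|s-\gamma|\,\|a\|$ by Lemma 2.2, and $a=(z-y)/\gamma$. Add the two bounds. □

## 3. THE ALGORITHMS AND THEIR CONVERGENCE

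Subsection 3.1 treats the main algorithm of [5], and Subsection 3.2 its perturbed version.

### 3.1. The relaxed inertial algorithm

Let $h:H\to H$ be $\rho$-Lipschitz with $0\le\rho<1$, and let $D(y)$ be a linear operator on $H$ for each $y\in H$. Take $\gamma_n>0$, $\xi_n,\lambda_n\in(0,1)$, $t_n\in(-1,1)$ and $\alpha_n\in(0,2)$ with $\lambda_n+t_n+\alpha_n=1$. Starting from any $z_{-1},z_0\in H$, set

$$\begin{aligned}
\theta_n&=z_n+\xi_n(z_n-z_{n-1}),\\
y_n&=\mathrm{prox}_{\gamma_ng_2}\theta_n,\\
x_n&=\mathrm{prox}_{\gamma_ng_1}\big(2y_n-\theta_n-\gamma_nD(y_n)\nabla f(y_n)\big),\\
z_{n+1}&=\lambda_nh(\theta_n)+t_n\theta_n+\alpha_n(\theta_n-y_n+x_n).
\end{aligned}\tag{3.1}$$

As in [5], the scaling is required to satisfy

$$\sum_{n=0}^\infty\|\delta_n\|<\infty,\qquad\text{where }\delta_n=\nabla f(y_n)-D(y_n)\nabla f(y_n). \tag{3.2}$$

**Theorem 3.1.** *Assume (1.4), (3.2) and the following:*

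(i) *$\sum_n|\gamma_n-\gamma|<\infty$ for some $\gamma>0$, and $\bar\gamma:=\sup_n\gamma_n<2/L$;*

(ii) *$\lambda_n\to0$ and $\sum_n\lambda_n=\infty$;*

(iii) *$\sum_n\xi_n\|z_n-z_{n-1}\|<\infty$;*

(iv) *$\lambda_n/\alpha_n\to0$ and $\sup_n\frac{\alpha_n}{1-\lambda_n}<\frac{4-\bar\gamma L}{2}$.*

*Then the iterates $z_n$ of (3.1) converge strongly to the unique point $z^*$ with $z^*=P_{\mathrm{Fix}\,T_\gamma}h(z^*)$, and $\mathrm{prox}_{\gamma g_2}z^*$ solves (1.1).*

*Proof.* Write $T=T_\gamma$, $G=G_\gamma$ and $k=(4-\bar\gamma L)/2>1$. Since $\gamma,\gamma_n\le\bar\gamma$, Lemma 2.2 holds at all these step sizes with $k$ in place of $k_s$. In particular, $T$ is nonexpansive, and $\mathrm{Fix}\,T$ is nonempty, closed and convex. The contraction $P_{\mathrm{Fix}\,T}\circ h$ has a unique fixed point $z^*$, and

$$\langle h(z^*)-z^*,w-z^*\rangle\le0\qquad\text{for all }w\in\mathrm{Fix}\,T. \tag{3.3}$$

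As noted after (2.1), $\mathrm{prox}_{\gamma g_2}z^*$ solves (1.1).

Fix $\varepsilon>0$, and let $B$ be the closed ball with center $z^*$ and radius $\varepsilon$. For $0\le r\le k$, the map $I-rG$ is nonexpansive and fixes $z^*$, so it sends $B$ into $B$. Define

$$\Phi_{n,s}=\lambda_nh+(1-\lambda_n)I-\alpha_nG_s.$$

We first show that $\Phi_{n,\gamma}(B)\subset B$ for large $n$, and then that $\mathrm{dist}(z_n,B)\to0$.

*Part 1: the ball is eventually invariant.* We claim that $V=\mu h+(1-\mu)T$ sends $B$ into $B$ for some $\mu\in(0,1]$. Otherwise, for each $j\ge1$ there is $w_j\in B$ with

$$v_j:=\tfrac1j\,h(w_j)+\big(1-\tfrac1j\big)Tw_j\notin B.$$

Since $Tw_j\in B$ and $v_j\notin B$, we have $\langle Tw_j-z^*,v_j-z^*\rangle<\|v_j-z^*\|^2$. As $v_j$ is a convex combination of $Tw_j$ and $h(w_j)$, this forces $\langle h(w_j)-z^*,v_j-z^*\rangle\ge\|v_j-z^*\|^2$. Using $\|h(w_j)-h(z^*)\|\le\rho\varepsilon$, we obtain

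$$\langle h(z^*)-z^*,v_j-z^*\rangle\ge\|v_j-z^*\|\big(\|v_j-z^*\|-\rho\varepsilon\big)>(1-\rho)\varepsilon^2. \tag{3.4}$$

On the other hand, $h$ and $T$ are bounded on $B$, so $v_j-Tw_j\to0$. Hence $\|Tw_j-z^*\|\to\varepsilon$, and (2.3) with $r=1$ gives

$$(k-1)\|Gw_j\|^2\le\varepsilon^2-\|Tw_j-z^*\|^2\to0.$$

Thus $Gw_j\to0$ and $v_j-w_j\to0$. Along a subsequence, $w_j$ and $v_j$ have a common weak limit $w$. By (2.2),

$$k\|Gw-Gw_j\|^2\le2\langle Gw-Gw_j,w-w_j\rangle\to0,$$

so $Gw=0$. Passing to the limit in (3.4) now contradicts (3.3). This proves the claim.

Put $\sigma_n=\lambda_n/\mu$, which tends to $0$. Once $\sigma_n<1$, comparing the coefficients of $h$, $I$ and $G$ shows that

$$\Phi_{n,\gamma}=\sigma_nV+(1-\sigma_n)(I-r_nG),\qquad r_n=\frac{\alpha_n+\lambda_n-\sigma_n}{1-\sigma_n}. \tag{3.5}$$

For large $n$ we have $r_n\ge0$, because $\sigma_n/\alpha_n\to0$. We also have $r_n\le k$, because $r_n-\alpha_n\to0$ and $\sup_n\alpha_n<k$. Since $B$ is convex, $\Phi_{n,\gamma}(B)\subset B$ for all large $n$.

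*Part 2: the distance to the ball tends to zero.* Let $p_n=P_Bz_n$ and $d_n=\|z_n-p_n\|$. We use three bounds.

- Nonexpansiveness of $\mathrm{prox}_{\gamma_ng_1}$ and $\alpha_n<2$ give $\|z_{n+1}-\Phi_{n,\gamma_n}\theta_n\|\le2\bar\gamma\|\delta_n\|$.
- By (iv), $I-\frac{\alpha_n}{1-\lambda_n}G_{\gamma_n}$ is nonexpansive. So $\Phi_{n,\gamma_n}$ is Lipschitz with constant $q_n=1-(1-\rho)\lambda_n$.
- By Lemma 2.3, there is a constant $M$ with $\|\Phi_{n,\gamma_n}p-\Phi_{n,\gamma}p\|\le M|\gamma_n-\gamma|$ for all $n$ and all $p\in B$.

For large $n$, Part 1 gives $\Phi_{n,\gamma}p_n\in B$, and therefore

$$\begin{aligned}
d_{n+1}&\le\|z_{n+1}-\Phi_{n,\gamma_n}\theta_n\|+\|\Phi_{n,\gamma_n}\theta_n-\Phi_{n,\gamma_n}p_n\|+\|\Phi_{n,\gamma_n}p_n-\Phi_{n,\gamma}p_n\|\\
&\le q_nd_n+\eta_n,
\end{aligned}$$

where

$$\eta_n=2\bar\gamma\|\delta_n\|+\|\theta_n-z_n\|+M|\gamma_n-\gamma|.$$

The sequence $\{\eta_n\}$ is summable by (3.2), (iii) and (i). Iterating from any sufficiently large $m$ yields

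$$d_{n+1}\le d_m\prod_{i=m}^nq_i+\sum_{i\ge m}\eta_i\qquad(n\ge m).$$

The product tends to $0$ by (ii). Letting $n\to\infty$ and then $m\to\infty$ gives $d_n\to0$. Hence $\limsup_n\|z_n-z^*\|\le\varepsilon$, and $\varepsilon$ was arbitrary. □

**Remark 3.2.** The choice of $z^*$ is the usual one in viscosity methods [4], and maps of the form $V$ go back to Browder [16] and Halpern [3]. The argument that $Gw=0$ is the standard proof of demiclosedness for a cocoercive operator. Examining points that leave $B$ is akin to Maingé's use of indices at which the error increases [11], and controlling an iteration only outside a small ball is familiar from Dvoretzky's theorem [17]. The simplification here comes from proving invariance for one fixed map and passing it to all late steps by (3.5). We have not found this argument in the literature.

### 3.2. The perturbed algorithm

The inexact algorithm (3.12) of [5] amounts to replacing the first line of (3.1) by

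$$\theta_n=z_n+\xi_n(z_n-z_{n-1})+e_n,\qquad\sum_{n=0}^\infty\|e_n\|<\infty. \tag{3.6}$$

**Theorem 3.3.** *If the hypotheses of Theorem 3.1 hold for the sequences generated with (3.6), then so does its conclusion.*

*Proof.* The preceding proof uses the definition of $\theta_n$ only through $\sum_n\|\theta_n-z_n\|<\infty$, and this remains true. □

## 4. THE ALGORITHM FOR FINITELY MANY FUNCTIONS

We now turn to

$$\min_{x\in H}\ \sum_{i=1}^N\big(f_i(x)+\psi_i(x)\big), \tag{4.1}$$

where $\psi_i\in\Gamma_0(H)$ and each $f_i$ is convex with an $L$-Lipschitz gradient. Unequal numbers of smooth and nonsmooth terms are handled by adding zero functions. Let $\mathbf C$ be the diagonal of the Hilbert space $H^N$, and define

$$\mathbf f(\mathbf x)=\sum_{i=1}^Nf_i(x_i),\qquad \mathbf g_1(\mathbf x)=\sum_{i=1}^N\psi_i(x_i),\qquad \mathbf g_2=\chi_{\mathbf C}.$$

Algorithm (4.3) of [5] is (3.1) applied to these three functions.

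**Corollary 4.1.** *Suppose that $0\in\sum_i\big(\nabla f_i(x)+\partial\psi_i(x)\big)$ for some $x\in H$, and that (3.2) and (i)–(iv) hold in $H^N$. Then the iterates converge strongly to a fixed point $(z_1^*,\dots,z_N^*)$ of the corresponding operator (1.2), and $\frac1N\sum_iz_i^*$ solves (4.1).*

*Proof.* Choose $b_i\in\partial\psi_i(x)$ with $\sum_i(\nabla f_i(x)+b_i)=0$. The vector $-(\nabla f_i(x)+b_i)_{i=1}^N$ lies in $\mathbf C^\perp=\partial\mathbf g_2(x,\dots,x)$, so (1.4) holds in $H^N$. Moreover, $\nabla\mathbf f$ is $L$-Lipschitz, and $\mathrm{prox}_{\gamma\mathbf g_2}=P_{\mathbf C}$ replaces each coordinate by the mean. Apply Theorem 3.1. □

## 5. AN EXAMPLE

The following example shows that (1.4) cannot be weakened to the existence of a minimizer.

**Example 1.** Let $H=\mathbb R$, $f=0$, $L=1$ and $g_2=\chi_{\{0\}}$. Let $g_1(x)=-\sqrt x$ for $x\ge0$ and $g_1(x)=+\infty$ otherwise. Then $0$ is the unique solution of (1.1). Conditions (3.2) and (i)–(iv) hold with

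$$h=0,\quad D(y)=I,\quad\gamma_n=1,\quad\alpha_n=\frac12,\quad\lambda_n=\frac1{n+2},\quad\xi_n=\frac{2^{-n-1}}{1+|z_n-z_{n-1}|}.$$

However, $\partial g_1(0)=\emptyset$, and $\partial g_2(x)=\emptyset$ for $x\ne0$. So (1.4) fails, and $T_\gamma$ has no fixed point to which the iterates could converge.
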